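\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Simultaneous perturbed minimization over compact and paracompact sets of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the simultaneous perturbation theorem of Topalova and Zlateva from convergent sequences to uncountable families of nonconvex functions. It holds over a compact parameter space $T$ exactly when $T$ is scattered. Over any compact $T$, one generic Lipschitz or smooth perturbation makes every member of the family attain its minimum, at no more than $\dim_H T+1$ points if the family is Lipschitz. If the perturbation may vary continuously with the parameter, then $T$ may be any paracompact space, and the optimal bound is the covering dimension of $T$ plus one.
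\end{abstract}

\section{Introduction}\label{sec:intro}

A variational principle repairs one minimization problem by a small perturbation. When the problem depends on a parameter, one would like to repair all of its instances at once, and to control how the solutions move. For convex problems this was achieved by Georgiev~\cite{Geo}, Vesel\'y~\cite{Ves}, and Deville and Proch\'azka~\cite{DP}.

Topalova and Zlateva~\cite{TZ1} dispensed with convexity for the parameter space $\N\cup\{\infty\}$, with a view to reaching general compact sets of parameters. In~\cite{TZ2} they passed to separable complete metric parameter spaces and obtained strong minima on a dense $G_\delta$ set of parameters, which can be taken to be the whole space if the latter is countable. They also showed that continuous strong minima cannot always be had on a whole interval, see \cite[Example~1.4]{TZ2}. At the exceptional parameters their theorem does not assert even the existence of a minimum.

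Here we determine what can be achieved at \emph{every} parameter, again without convexity. It turns out that existence and stability survive on all compact parameter spaces, and that the loss of uniqueness is measured by dimension.

Let us fix the setting. Throughout, $(X,d)$ is a complete metric space and $T$ is a nonempty Hausdorff space. A \emph{family} $(f_t)_{t\in T}$ always consists of proper, lower semicontinuous and bounded below functions $f_t:X\to\Ri$. We call such a function \emph{well-posed} if each of its minimizing sequences has a convergent subsequence. If the minimum point is also unique, then all minimizing sequences converge to it, that is, the minimum is \emph{strong}.

Perturbations are taken from a perturbation space $(\cP,\|\cdot\|)$ on $X$ in the sense of~\cite{TZ1}. For some statements we ask that $\cP$ \emph{has cut-offs}. Both definitions are given in Section~\ref{sec:abstract}. All the spaces exhibited in~\cite{TZ1} have cut-offs: the bounded Lipschitz functions (on any $X$), and the bounded Lipschitz differentiable functions on a Banach space with a Lipschitz differentiable bump. Put
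$$
v(t,g):=\inf_X(f_t+g),\qquad t\in T,\ g\in\cP.
$$
The family is called \emph{$\cP$-continuous} if $v(\cdot,g)$ is continuous for each $g\in\cP$. For an integer $j\ge1$, we denote by $T_j(g)$ the set of those $t$ for which $f_t+g$ has more than $j$ minimum points. Recall that a space is \emph{scattered} if each of its nonempty closed subsets has an isolated point. The symbols $\cH^\alpha$, $\dim_H$ and $\dim$ stand for Hausdorff measure, Hausdorff dimension and covering dimension.

\begin{thm}\label{thm:one}
Let $\cP$ be a perturbation space on $X$ and let $(f_t)_{t\in T}$ be a $\cP$-continuous family. In each case below the conclusion holds for all $g$ in a dense $G_\delta$ subset $U$ of $\cP$.
\begin{itemize}
\item[(a)] Let $T$ be a countable union of scattered compact sets. Then every $f_t+g$ attains strong minimum at some $x_t$, and the maps $t\mapsto x_t$ and $t\mapsto f_t(x_t)$ are continuous on $T$.
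\item[(b)] Let $T$ be $\sigma$-compact and let $\cP$ have cut-offs. Then every $f_t+g$ is well-posed, and $t\mapsto\argmin(f_t+g)$ is upper semicontinuous with nonempty compact values.
\item[(c)] In addition to the assumptions of (b), let $T$ be a metric space with $D:=\dim_HT<\infty$, and let $v(\cdot,h)$ be Lipschitz on compact sets for each $h\in\cP$. Then every $f_t+g$ has at most $\lfloor D\rfloor+1$ minimum points, and
$$
\dim_H T_j(g)\le D-j,\qquad 1\le j\le D.
$$
More precisely, given $\alpha>0$ with $\cH^\alpha(T)=0$, one can choose $U$ so that $\cH^{\alpha-j}(T_j(g))=0$ for $j<\alpha$ and $T_j(g)=\varnothing$ for $j\ge\alpha$.
\end{itemize}
\end{thm}

For an illustration, let $E$ be a Banach space with a Fr\'echet smooth norm, let $C\subset E$ be any nonempty closed set, and let $T\subset E$ be a subspace of finite dimension $m\ge1$. Then there is one Fr\'echet differentiable $g$, with $g$ and $g'$ uniformly as small as we wish, such that the problem
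$$
\min_{x\in C}\ \bigl(\|x-t\|+g(x)\bigr)
$$
has at least one and at most $m+1$ solutions for every $t\in T$. The solution is unique outside a set of Hausdorff dimension at most $m-1$.

If the perturbation may follow the parameter, then neither compactness nor Lipschitz dependence is needed. Let $C_b(T,\cP)$ be the Banach space of bounded continuous maps $G:T\to\cP$ with the supremum norm, and define $T_j(G)$ as above, using $f_t+G(t)$.

\begin{thm}\label{thm:two}
Let $\cP$ be a perturbation space on $X$, let $T$ be paracompact, and let $(f_t)_{t\in T}$ be a $\cP$-continuous family. In each case below the conclusion holds for all $G$ in a dense $G_\delta$ subset of $C_b(T,\cP)$.
\begin{itemize}
\item[(a)] If $\dim T=0$, then every $f_t+G(t)$ attains strong minimum at some $x_t$, and $t\mapsto x_t$ and $t\mapsto f_t(x_t)$ are continuous.
\item[(b)] If $\cP$ has cut-offs, then every $f_t+G(t)$ is well-posed, and the map $t\mapsto\argmin(f_t+G(t))$ is upper semicontinuous with nonempty compact values.
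\item[(c)] If $\cP$ has cut-offs and $\dim T\le n$, then every $f_t+G(t)$ has at most $n+1$ minimum points.
\item[(d)] If $\cP$ has cut-offs and $T$ is metrizable, then $f_t+G(t)$ attains strong minimum for all $t$ in a dense $G_\delta$ subset of $T$. If also $\dim T\le n$, then $\dim T_j(G)\le n-j$ for $1\le j\le n$.
\end{itemize}
\end{thm}

The conditions on $T$ are the right ones, and cut-offs cannot be omitted.

\begin{thm}\label{thm:sharp}
Let $k\ge1$, let $X$ have at least $k+1$ points, and let $\cP$ be any perturbation space on $X$.
\begin{itemize}
\item[(a)] If $T$ is compact and not scattered, then there is a $\cP$-continuous family with $T_k(g)\ne\varnothing$ for all $g$ near $0$ in $\cP$.
\item[(b)] If $T$ is a compact metric space with $\dim_HT>k$, or if $T=[0,1]^k$, then there is such a family with all $v(\cdot,g)$ Lipschitz.
\item[(c)] If $T$ is paracompact and $\dim T\ge k$, then there is a $\cP$-continuous family with $T_k(G)\ne\varnothing$ for all $G$ near $0$ in $C_b(T,\cP)$.
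\end{itemize}
Moreover, for the perturbation space $\cP=\ell_1$ on $X=\N$ and any non-scattered compact $T$, there is a $\cP$-continuous family such that for each $g$ near $0$ some $f_t+g$ has no minimum at all.
\end{thm}

Thus the theorem of~\cite{TZ1} extends to a compact space $T$ if and only if $T$ is scattered, and the conclusion of Theorem~\ref{thm:two}(c) characterizes the paracompact spaces with $\dim T\le n$.

Our continuity assumption deserves a comment. Write $(f)_\eps(x)$ for the infimum of $f$ on the closed $\eps$-ball about $x$. The families in~\cite{TZ2} are \emph{uniformly epi-continuous}: for all $t\in T$, $x\in X$ and $\eps>0$,
\begin{equation}\label{eq:epi}
(f_s)_\eps(x)\le f_t(x)+\eps\quad\text{and}\quad f_s\ge(f_t)_\eps-\eps\ \text{ on }X
\end{equation}
whenever $s$ is close enough to $t$. The sequences of~\cite{TZ1} satisfy \eqref{eq:epi} on $\N\cup\{\infty\}$. By Lemma~\ref{lem:epi}, all these families are $\cP$-continuous, so Theorem~\ref{thm:one}(a) contains the main theorem of~\cite{TZ1}. The converse fails. If $f:X\to\R$ is uniformly continuous and bounded below, and $C\ne X$ is nonempty and closed, take the penalized functions $f_n=f+n\,d(\cdot,C)$, and let $f_\infty$ equal $f$ on $C$ and $+\infty$ elsewhere. This family is $\cP$-continuous but violates the second inequality in \eqref{eq:epi}. No further weakening is possible: if the conclusion of Theorem~\ref{thm:one}(a) holds for a dense set of $g$, then $v(t,g)=f_t(x_t)+g(x_t)$ is continuous in $t$ for these $g$, and hence, by uniform approximation, for all $g\in\cP$.

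The Baire category scheme we use is that of Deville, Godefroy and Zizler~\cite{DGZ}, in the form given in~\cite{TZ1}. The count ``$m$ parameters, $m+1$ minima'' is familiar for generic smooth families in finite dimensions, see e.g.~\cite{Bog}. The closest result to Theorem~\ref{thm:one}(c) that we know is due to Bernard and Contreras~\cite{BC}. For an $m$-dimensional convex family of Lagrangians on a compact manifold, they find one generic potential that leaves each member with at most $m+1$ ergodic minimizing measures. Their abstract theorem concerns finite-dimensional affine families and relies on compactness. We need neither an affine structure on $T$ nor any compactness in $X$. Parts (a)--(c) of Theorem~\ref{thm:two} are variational counterparts of the selection theorems of Michael~\cite{Mi1,Mi2} and Choban~\cite{Cho}, and our use of covers comes from that theory. We note that~\cite{TZ2} also admits certain cones of parameter-dependent perturbations, such as renormings, which we do not consider.

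Section~\ref{sec:lem} collects the auxiliary facts that do not involve the axioms for $\cP$. In Section~\ref{sec:abstract} we state these axioms and reduce well-posedness to a question of density. The three theorems are proved in Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:sharp}.

\section{Lemmata}\label{sec:lem}

For a proper and bounded below $f:X\to\Ri$ and a set $A\subset X$ we write
$$
\Omega_f(\eta):=\{x:\ f(x)\le\inf f+\eta\},\qquad A^\eps:=\{x:\ d(x,A)\le\eps\}.
$$

\begin{lem}\label{lem:level}
Let $f:X\to\Ri$ be proper and bounded below, let $u:X\to\R$ be bounded, and let $\eta,\lambda>0$.
\begin{itemize}
\item[(i)] If $\sup|u|\le\eta/4$, then $\Omega_{f+u}(\eta/2)\subset\Omega_f(\eta)$.
\item[(ii)] If $u(y)\ge1$ for some $y\in\Omega_f(\lambda/3)$, then $u>0$ on $\Omega_{f-\lambda u}(\lambda/3)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) For $x\in\Omega_{f+u}(\eta/2)$ we have $f(x)\le\inf(f+u)+3\eta/4\le\inf f+\eta$.

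(ii) Evaluation at $y$ gives $\inf(f-\lambda u)\le\inf f-2\lambda/3$. At a point where $u\le0$, the function $f-\lambda u$ is at least $\inf f$.
\end{proof}

The next criterion is essentially that of Furi and Vignoli~\cite{FV}.

\begin{lem}\label{lem:wp}
Let $f:X\to\Ri$ be proper, lower semicontinuous and bounded below.
\begin{itemize}
\item[(i)] If $f$ is well-posed, then $\argmin f$ is nonempty and compact, and each open set containing it contains $\Omega_f(\beta)$ for some $\beta>0$.
\item[(ii)] Suppose that for each $\eps>0$ there are $\eta>0$ and a finite set $A$ with $\Omega_f(\eta)\subset A^\eps$. Then $f$ is well-posed. If $A$ can always be chosen with at most $k$ points, then $f$ has at most $k$ minimum points.
\end{itemize}
\end{lem}
\begin{proof}
(i) By lower semicontinuity, cluster points of minimizing sequences are minimum points. So $\argmin f$ is nonempty and sequentially compact, and no minimizing sequence stays outside an open set containing it.

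(ii) A minimizing sequence eventually lies in each of the sets $A^\eps$. Its range is therefore totally bounded, and $X$ is complete. Finally, $k+1$ given distinct points cannot be covered by $k$ balls of arbitrarily small radius.
\end{proof}

The following fact is implicit in~\cite{TZ1,TZ2}.

\begin{lem}\label{lem:epi}
If a family satisfies \eqref{eq:epi}, then $t\mapsto\inf(f_t+g)$ is continuous for each bounded uniformly continuous $g:X\to\R$.
\end{lem}
\begin{proof}
Let $\omega$ be the modulus of continuity of $g$. Fix $t$ and $\eps>0$, and take $x\in\Omega_{f_t+g}(\eps)$. For $s$ near $t$ the two inequalities in \eqref{eq:epi} give, respectively,
\begin{align*}
\inf(f_s+g)&\le(f_s)_\eps(x)+g(x)+\omega(\eps)\le\inf(f_t+g)+2\eps+\omega(\eps),\\
\inf(f_s+g)&\ge\inf\bigl((f_t)_\eps+g\bigr)-\eps\ge\inf(f_t+g)-\eps-\omega(\eps).\qedhere
\end{align*}
\end{proof}

Scatteredness enters through a minimality argument of the kind used for usco maps, cf.~\cite[Chapter~7]{Ph}.

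\begin{lem}\label{lem:scat}
Let $T$ be compact and scattered, let $Y$ be a topological space, and let $B\subset T\times Y$ be closed. If each section $B_t:=\{y:(t,y)\in B\}$ has empty interior, then $\bigcup_{t\in T}B_t$ is closed and has empty interior.
\end{lem}
\begin{proof}
For a closed $F\subset T$ the set $Q(F):=\bigcup_{t\in F}B_t$ is closed, being the projection of a closed set along a compact factor. Suppose that $Q(T)$ contains a nonempty open set $W$. By compactness, the collection of closed sets $F$ with $W\subset Q(F)$ is stable under intersections of chains. By Zorn's Lemma it has a minimal member $F$, which is nonempty. Let $t$ be an isolated point of $F$. Then $F\setminus\{t\}$ is closed, and $W\setminus Q(F\setminus\{t\})$ is an open subset of $B_t$, hence empty. This contradicts the minimality of $F$.
\end{proof}

The last two lemmas serve to count minimum points. The first says that a tie determines the coefficients of the perturbation which produces it.

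\begin{lem}\label{lem:tie}
Let $f:X\to\Ri$ be proper and bounded below, and let $h_0,\dots,h_j:X\to[0,1]$ satisfy $h_ih_l=0$ for $i\ne l$. Let $F=f+\sum_{i=1}^ja_ih_i$, where $|a_i|\le1/2$. If $\inf(F-h_i)=\inf F-1$ for $i=0,\dots,j$, then
$$
a_i=\inf(f-h_0)-\inf(f-h_i),\qquad i=1,\dots,j.
$$
\end{lem}
\begin{proof}
Put $a_0:=0$ and fix $i\in\{0,\dots,j\}$. We have $f-h_i=F-u$, where
$$
u:=(1+a_i)h_i+\sum_{l\ne i}a_lh_l.
$$
At each point at most one summand is nonzero, and $1+a_i\ge1/2\ge|a_l|$. So $u\le1+a_i$. Let $(y_m)$ be a minimizing sequence for $F-h_i$. The assumption forces $F(y_m)\to\inf F$ and $h_i(y_m)\to1$. Then $h_l(y_m)=0$ for $l\ne i$ and large $m$, whence $u(y_m)\to1+a_i$. Therefore
$$
\inf(f-h_i)=\inf F-1-a_i.
$$
It remains to subtract this equality from the one for $i=0$.
\end{proof}

For $\sigma\ge0$ and $\eta>0$, call a subset $S$ of a metric space \emph{$(\sigma,\eta)$-small} if it is covered by a finite, possibly empty, collection of open balls whose radii $r_i>0$ satisfy $\sum r_i^\sigma<\eta$. If this holds for all $\eta>0$, then $\cH^\sigma(S)=0$. For $\sigma=0$ the latter means that $S=\varnothing$. We need a special case of Eilenberg's inequality, cf.~\cite[2.10.25]{Fe}, and include its proof.

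\begin{lem}\label{lem:eil}
Let $T$ be a compact metric space with $\cH^\alpha(T)=0$, where $\alpha>0$. Let $\Phi:T\to\R^j$ be Lipschitz and $\sigma:=\max\{\alpha-j,0\}$. Then for all $\eta,\tau>0$ there is $a\in[-\tau,\tau]^j$ such that $\Phi^{-1}(a)$ is $(\sigma,\eta)$-small.
\end{lem}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $\Phi$ for the maximum norm. Cover $T$ by finitely many open balls $B_i$ with radii $r_i\in(0,1]$ such that $\sum r_i^\alpha<\eta(\tau/L)^j$. Each $\Phi(B_i)$ lies in a cube $Q_i$ of side $2Lr_i$. Put $\psi(a):=\sum\{r_i^\sigma:\ a\in Q_i\}$. As $\sigma+j\ge\alpha$,
$$
\int_{\R^j}\psi=(2L)^j\sum r_i^{\sigma+j}<\eta(2\tau)^j.
$$
Hence $\psi(a)<\eta$ for some $a\in[-\tau,\tau]^j$, and the balls $B_i$ with $a\in Q_i$ cover $\Phi^{-1}(a)$.
\end{proof}

\section{Abstract perturbation method}\label{sec:abstract}

The first of the two definitions below is taken from~\cite{TZ1}.

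\begin{dfn}\label{def:pert}
A Banach space $(\cP,\|\cdot\|)$ of bounded uniformly continuous real functions on $X$ is a \emph{perturbation space} if
\begin{itemize}
\item[(i)] there is $c>0$ with $\sup_X|g|\le c\|g\|$ for all $g\in\cP$;
\item[(ii)] to each $\eps>0$ there corresponds $\delta>0$ such that every $x\in X$ admits $b\in\cP$ with
\begin{equation}\label{eq:bump}
\|b\|\le\eps,\qquad x\in\Omega_b(\delta),\qquad\diam\Omega_b(3\delta)\le\eps.
\end{equation}
\end{itemize}
\end{dfn}

\begin{dfn}\label{def:cut}
The space $\cP$ \emph{has cut-offs} if for each $\eps>0$ there are $r\in(0,\eps]$ and $K>0$ such that every nonempty finite $A\subset X$ admits $h_A\in\cP$ with
$$
\|h_A\|\le K,\quad 0\le h_A\le1,\quad h_A=1\text{ on }A^r,\quad h_A=0\text{ outside }A^\eps.
$$
We call $h_A$ an \emph{$\eps$-cut-off} of $A$, and write $h_x$ when $A=\{x\}$.
\end{dfn}

What matters is that $K$ does not depend on the number of points of $A$. For the bounded Lipschitz functions, or the bounded uniformly continuous ones, with their usual norms, take $r=\eps/2$ and
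$$
h_A=\min\bigl\{1,\max\{0,\,2-2d(\cdot,A)/\eps\}\bigr\}.
$$

Next, let $X$ be a Banach space with a Lipschitz Fr\'echet (resp.\ G\^ateaux) differentiable bump. Let $\cP$ consist of the bounded Lipschitz functions that are differentiable in the same sense, with the norm $\max\{\|g\|_\infty,\|g'\|_\infty\}$. Fix a smooth $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Translating and rescaling the bump and composing it with $\theta$, we get a differentiable $\beta:X\to[0,1]$, with some Lipschitz constant $L$, which equals $1$ on some $\{0\}^r$ and $0$ outside $\{0\}^\eps$. Given $A$, choose an even integer $p\ge2$ with $|A|^{1/p}\le2$, and put
$$
w(x):=\Bigl(\sum_{a\in A}\beta(x-a)^p\Bigr)^{1/p},\qquad h_A:=\theta\circ w.
$$
The function $w$ is $2L$-Lipschitz and is differentiable where it is positive, while $h_A$ vanishes near the zeros of $w$. So $h_A$ is an $\eps$-cut-off with $K=\max\{1,2L\|\theta'\|_\infty\}$.

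From here to the end of Section~\ref{sec:two}, $\cP$ is a perturbation space and $(f_t)_{t\in T}$ is a $\cP$-continuous family. Since $|v(t,g)-v(t,h)|\le c\|g-h\|$, the function $v$ is jointly continuous on $T\times\cP$. In particular,
\begin{equation}\label{eq:add}
(f_t+G(t))_{t\in T}\text{ is $\cP$-continuous for each }G\in C_b(T,\cP).
\end{equation}

The next three propositions recover the location of approximate minima from the values $v$ alone. The first is a locally uniform version of the density step in~\cite{TZ1}.

\begin{prop}\label{prop:loc}
Let $\eps$ and $\delta$ be as in Definition~\ref{def:pert}(ii). For each $(t,g)\in T\times\cP$ there are $x\in X$, $b\in\cP$ with $\|b\|\le\eps$, and a neighbourhood $N$ of $(t,g)$ such that
$$
\Omega_{f_s+h+b}(\delta)\subset\{x\}^\eps,\qquad\forall(s,h)\in N.
$$
\end{prop}
\begin{proof}
Take $x\in\Omega_{f_t+g}(\delta/2)$ and $b$ as in \eqref{eq:bump}. The open set
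$$
N:=\{(s,h):\ v(s,h+b)<v(s,h)+\inf b+2\delta\}
$$
contains $(t,g)$, as evaluation at $x$ shows. If $(s,h)\in N$ and $y\in\Omega_{f_s+h+b}(\delta)$, then
$$
v(s,h)+b(y)\le v(s,h+b)+\delta<v(s,h)+\inf b+3\delta.
$$
So $y$, like $x$, belongs to $\Omega_b(3\delta)$, and $d(x,y)\le\eps$.
\end{proof}

\begin{prop}\label{prop:pers}
Let $\cP$ have cut-offs. For all $t\in T$ and $\eta,r>0$ there are $x\in X$ and an open neighbourhood $W$ of $t$ such that
$$
\Omega_{f_s}(\eta)\cap\{x\}^r\ne\varnothing,\qquad\forall s\in W.
$$
\end{prop}
\begin{proof}
Take $x\in\Omega_{f_t}(\eta/2)$ and an $r$-cut-off $h$ of $\{x\}$. The open set $W:=\{s:\ v(s,-\eta h)<v(s,0)\}$ contains $t$. For $s\in W$ there is $y$ with $f_s(y)-\eta h(y)<\inf f_s$. Then $h(y)>0$, so $y\in\{x\}^r$, and also $f_s(y)<\inf f_s+\eta$.
\end{proof}

For strong minima and under \eqref{eq:epi}, the following stability property is contained in \cite[Proposition~3.1]{TZ2}.

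\begin{prop}\label{prop:usc}
Let $G\in C_b(T,\cP)$ be such that every $f_t+G(t)$ is well-posed. Suppose that $\cP$ has cut-offs, or that every $f_t+G(t)$ has a unique minimum point $x_t$. Then $t\mapsto\argmin(f_t+G(t))$ is upper semicontinuous with nonempty compact values. In the second case $t\mapsto x_t$ and $t\mapsto f_t(x_t)$ are continuous.
\end{prop}
\begin{proof}
The last assertion follows from the first, because
$$
f_t(x_t)=v(t,G(t))-G(t)(x_t).
$$
For the first we may assume, by \eqref{eq:add}, that $G=0$. Fix $t$ and $\eps>0$. The set $M:=\argmin f_t$ is nonempty and compact by Lemma~\ref{lem:wp}, so it suffices to show that $\argmin f_s\subset M^\eps$ for $s$ near $t$.

There are $h\in\cP$, $a\in\R$ and an open set $V\supset M$ such that
\begin{equation}\label{eq:sep}
h\ge a+1\text{ on }V,\qquad h\le a\text{ outside }M^\eps.
\end{equation}
Indeed, if $\cP$ has cut-offs, let $r$ correspond to $\eps$, choose a finite $A\subset M$ with $M\subset V:=\{y:d(y,A)<r\}$, and take $h=h_A$, $a=0$. If $M=\{x\}$, take $b$ as in \eqref{eq:bump}, $h=-b/\delta$ and $a=\sup h-3$. Then $h<a$ outside $\{x\}^\eps$ and $h(x)\ge a+2$, so $V=\{h>a+1\}$ will do.

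By Lemma~\ref{lem:wp}, $\Omega_{f_t}(\beta)\subset V$ for some $\beta>0$. Choose $\lambda>0$ with $\lambda(a+1-\inf h)\le\beta$. Considering separately the points inside and outside $V$, we get
$$
v(t,\lambda h)\ge v(t,0)+\lambda(a+1).
$$
Hence $v(s,\lambda h)>v(s,0)+\lambda a$ for $s$ near $t$. For such $s$ and any $y\in\argmin f_s$ we also have $v(s,\lambda h)\le v(s,0)+\lambda h(y)$. So $h(y)>a$, and $y\in M^\eps$ by \eqref{eq:sep}.
\end{proof}

Let $\cG$ be either $C_b(T,\cP)$ or its subspace of constant maps, which we identify with $\cP$. For $\eps>0$ and $k\in\N\cup\{\infty\}$, let $U(\eps,k)$ be the set of all $G\in\cG$ with the following property: there is $\eta>0$ such that each $t\in T$ admits a finite set $A\subset X$ with
$$
|A|\le k\quad\text{and}\quad\Omega_{f_t+G(t)}(\eta)\subset A^\eps.
$$

\begin{thm}\label{thm:baire}
Suppose that $U(\eps,k)$ is dense in $\cG$ for each $\eps>0$. Then, for all $G$ in a dense $G_\delta$ subset of $\cG$, every $f_t+G(t)$ is well-posed and, if $k<\infty$, has at most $k$ minimum points.
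\end{thm}
\begin{proof}
If $G\in U(\eps,k)$ with a given $\eta$, and $\|G'-G\|\le\eta/(4c)$, then by Lemma~\ref{lem:level}(i) we have $G'\in U(\eps,k)$, with $\eta/2$ and the same sets $A$. So $U(\eps,k)$ is open. By Baire's theorem $\bigcap_mU(1/m,k)$ is a dense $G_\delta$ set, and Lemma~\ref{lem:wp}(ii) applies to each of its elements.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

Once every $f_t+g$ is known to be well-posed, with a unique minimum point in case (a), the continuity assertions follow from Proposition~\ref{prop:usc} on the whole of $T$. The other assertions pass to countable unions of parameter sets, by intersecting the corresponding sets $U$. So we assume that $T$ is compact, and scattered in case (a). We take $\cG=\cP$.

\medskip
\noindent\textbf{Part (a).} Fix $\eps>0$. Let $O$ be the set of all $(t,g)\in T\times\cP$ for which there are $\eta>0$ and $x\in X$ such that $\Omega_{f_s+h}(\eta)\subset\{x\}^\eps$ for all $(s,h)$ in a neighbourhood of $(t,g)$. This set is open. Given $(t,g)$ and $\eps'\in(0,\eps]$, Proposition~\ref{prop:loc} yields $b$ with $\|b\|\le\eps'$ and $(t,g+b)\in O$. Hence, for each $t$, the $t$-section of the complement of $O$ has empty interior in $\cP$.

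By Lemma~\ref{lem:scat}, the set of those $g$ for which $T\times\{g\}\subset O$ is dense. For such $g$, compactness of $T$ allows one $\eta$ to serve all $t$, so $g\in U(\eps,1)$. Now apply Theorem~\ref{thm:baire} with $k=1$.

\medskip
\noindent\textbf{Part (b).} Fix $\eps>0$. We show that the set of those $g\in\cP$ for which there are $\eta>0$ and a single finite set $A$ with
\begin{equation}\label{eq:common}
\Omega_{f_t+g}(\eta)\subset A^\eps,\qquad\forall t\in T,
\end{equation}
is dense. This suffices, by Theorem~\ref{thm:baire} with $k=\infty$.

Let $r$ and $K$ correspond to $\eps$ in Definition~\ref{def:cut}, and fix $g_0\in\cP$ and $\lambda>0$. By Proposition~\ref{prop:pers} for the family $(f_t+g_0)$ and by compactness, there is a finite set $A$ such that $A^r$ meets $\Omega_{f_t+g_0}(\lambda/3)$ for every $t$. Lemma~\ref{lem:level}(ii) shows that $g:=g_0-\lambda h_A$ satisfies \eqref{eq:common} with $\eta=\lambda/3$. Finally, $\|g-g_0\|\le\lambda K$, where $K$ is independent of $\lambda$.

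\medskip
\noindent\textbf{Part (c).} It is enough to prove the assertion about $\alpha$, as the rest follows by applying it to $\alpha=D+1/m$, $m\in\N$. Fix $j\ge1$ and put $\sigma:=\max\{\alpha-j,0\}$. We must show that $\cH^\sigma(T_j(g))=0$ for all $g$ outside a meagre set.

\emph{Step 1.} Call $\mathbf h=(h_0,\dots,h_j)\in\cP^{j+1}$ admissible if $0\le h_i\le1$ and $h_ih_l=0$ for $i\ne l$. For an admissible $\mathbf h$ put
$$
Z_{\mathbf h}(g):=\{t\in T:\ v(t,g-h_i)=v(t,g)-1,\ i=0,\dots,j\}.
$$
We claim that $\cH^\sigma(Z_{\mathbf h}(g))=0$ for all $g$ outside a meagre set. It suffices to show that for each $\eta>0$ the set
$$
R_\eta:=\{g\in\cP:\ Z_{\mathbf h}(g)\text{ is $(\sigma,\eta)$-small}\}
$$
is open and dense.

Since $v$ is continuous, $\{(t,g):t\in Z_{\mathbf h}(g)\}$ is closed. As $T$ is compact, $\{g:Z_{\mathbf h}(g)\subset W\}$ is open for each open $W\subset T$. So $R_\eta$ is open.

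Given $g\in\cP$, consider the Lipschitz map $\Phi:T\to\R^j$ with coordinates
$$
\Phi_i(t):=v(t,g-h_0)-v(t,g-h_i).
$$
Lemma~\ref{lem:tie}, applied to $f=f_t+g$, gives
$$
Z_{\mathbf h}\Bigl(g+\sum_{i=1}^ja_ih_i\Bigr)\subset\Phi^{-1}(a),\qquad\forall a\in[-1/2,1/2]^j.
$$
By Lemma~\ref{lem:eil}, there are $a$ arbitrarily close to $0$ for which the right-hand side is $(\sigma,\eta)$-small. So $R_\eta$ is dense.

\emph{Step 2.} Let $T_{j,\eps}(g)$ be the set of those $t$ for which $f_t+g$ has $j+1$ minimum points at mutual distances greater than $4\eps$. Since $T_j(g)=\bigcup_mT_{j,1/m}(g)$, it remains to show that for each $\eps>0$ the set
$$
S:=\{g\in\cP:\ \cH^\sigma(T_{j,\eps}(g))>0\}
$$
is meagre.

Let $r\le\eps$ correspond to $\eps$ in Definition~\ref{def:cut}. Use \eqref{eq:common} with $r$ in place of $\eps$, together with Lemma~\ref{lem:level}(i). We obtain a collection of open sets $N\subset\cP$ with dense union, each of which admits a finite set $A\subset X$ with
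$$
\argmin(f_t+g)\subset A^r,\qquad\forall t\in T,\ \forall g\in N.
$$
Fix such $N$ and $A$, and fix $\eps$-cut-offs $h_x$, $x\in A$. Let $g\in N$ and $t\in T_{j,\eps}(g)$, and let $y_0,\dots,y_j$ be the corresponding minimum points. Choose $x_i\in A$ with $d(x_i,y_i)\le r$. Then $d(x_i,x_l)>2\eps$ for $i\ne l$, so $\mathbf h=(h_{x_0},\dots,h_{x_j})$ is admissible. Since $y_i$ minimizes $f_t+g$ and $h_{x_i}(y_i)=1$, we have $t\in Z_{\mathbf h}(g)$.

Only finitely many tuples $\mathbf h$ can be formed from the $h_x$, $x\in A$. So $S\cap N$ is meagre by Step~1. By the Banach Category Theorem \cite[Chapter~16]{Ox}, a set which is meagre in each member of a collection of open sets is meagre in their union. Here that union has nowhere dense complement, so $S$ is meagre.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

Now $\cG=C_b(T,\cP)$. Every open cover of the paracompact space $T$ has a locally finite open refinement and a subordinate locally finite partition of unity. By Dowker's theorem, if $\dim T\le n$, the refinement can be chosen so that each point lies in at most $n+1$ of its members, see \cite[Section~3.2]{En}.

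In view of Theorem~\ref{thm:baire} and Proposition~\ref{prop:usc}, parts (a), (b) and (c) follow if $U(\eps,k)$ is dense for $k=1$, $k=\infty$ and $k=n+1$, respectively. By \eqref{eq:add}, it is enough to fix $\eps>0$ and find elements of $U(\eps,k)$ of arbitrarily small norm.

\medskip
\noindent\textbf{Part (a).} Let $\eps'\in(0,\eps]$ and let $\delta$ correspond to $\eps'$ in Definition~\ref{def:pert}. Apply Proposition~\ref{prop:loc} at all points $(t,0)$, and refine the resulting cover of $T$ by a cover consisting of disjoint open sets $W_i$. We obtain $x_i\in X$ and $b_i\in\cP$ with $\|b_i\|\le\eps'$ and $\Omega_{f_t+b_i}(\delta)\subset\{x_i\}^{\eps}$ for $t\in W_i$. The map $G$ equal to $b_i$ on $W_i$ is locally constant, belongs to $U(\eps,1)$, and satisfies $\|G\|\le\eps'$.

\medskip
\noindent\textbf{Parts (b) and (c).} Let $r$ and $K$ correspond to $\eps$ in Definition~\ref{def:cut}, and let $\lambda>0$. By Proposition~\ref{prop:pers} there are a locally finite open cover $(W_i)$ of $T$ and points $x_i\in X$ such that
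\begin{equation}\label{eq:cover}
\Omega_{f_t}(\lambda/3)\cap\{x_i\}^r\ne\varnothing,\qquad\forall t\in W_i.
\end{equation}

For (b), give each $s\in T$ an open neighbourhood $N_s$ meeting only finitely many $W_i$, and put $A_s:=\{x_i:\ W_i\cap N_s\ne\varnothing\}$. Let $(\varphi_s)_{s\in T}$ be a locally finite partition of unity with $\varphi_s=0$ outside $N_s$. Using $\eps$-cut-offs, define
$$
H(t):=\sum_s\varphi_s(t)h_{A_s},\qquad A(t):=\bigcup\{A_s:\ \varphi_s(t)>0\}.
$$
Then $H\in C_b(T,\cP)$, $\|H\|\le K$, and $A(t)$ is finite. If $t\in W_i$, then $x_i\in A_s$ whenever $\varphi_s(t)>0$, so $H(t)=1$ on $\{x_i\}^r$.

For (c), we may assume that each point lies in at most $n+1$ of the $W_i$. Let $(\varphi_i)$ be a partition of unity with $\varphi_i=0$ outside $W_i$, and define
$$
H(t):=(n+1)\sum_i\varphi_i(t)h_{x_i},\qquad A(t):=\{x_i:\ \varphi_i(t)>0\}.
$$
Then $H\in C_b(T,\cP)$, $\|H\|\le(n+1)K$, and $|A(t)|\le n+1$. For each $t$ there is $i$ with $\varphi_i(t)\ge1/(n+1)$. For this $i$ we have $t\in W_i$ and $H(t)\ge1$ on $\{x_i\}^r$.

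In both cases $H(t)$ vanishes outside $A(t)^\eps$ and, by \eqref{eq:cover}, is at least $1$ at some point of $\Omega_{f_t}(\lambda/3)$. Lemma~\ref{lem:level}(ii) gives
$$
\Omega_{f_t-\lambda H(t)}(\lambda/3)\subset A(t)^\eps,\qquad\forall t\in T.
$$
So $-\lambda H\in U(\eps,k)$, and its norm tends to $0$ with $\lambda$.

\medskip
\noindent\textbf{Part (d).} Let $F\subset T$ be nonempty and closed, with $\dim F\le j-1$. By Dugundji's theorem~\cite{Du}, a continuous map $F\to\cP$ extends continuously to $T$ with values in the convex hull of its range. So the restriction operator $C_b(T,\cP)\to C_b(F,\cP)$ is onto, hence open, and preimages of dense $G_\delta$ sets under it are dense $G_\delta$ sets. Applying (c) on $F$, we see that for all $G$ outside a meagre set
\begin{equation}\label{eq:avoid}
T_j(G)\cap F=\varnothing.
\end{equation}
The same then holds if $F$ is a countable union of such sets.

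Fix a compatible metric on $T$. For each $m\in\N$, a maximal $1/m$-separated subset of $T$ is closed and discrete, and the union of these sets is dense. By \eqref{eq:avoid} with $j=1$, the set $T\setminus T_1(G)$ is dense for all $G$ outside a meagre set. If $G$ also satisfies (b), then the minimum is strong at each point of this set, and
$$
T\setminus T_1(G)=\bigcap_m\{t:\ \diam\argmin(f_t+G(t))<1/m\}
$$
is a $G_\delta$ set by upper semicontinuity.

Finally, let $\dim T\le n$ and $1\le j\le n$. We use three standard facts about metrizable spaces, see \cite[Section~4.1]{En}. Dimension is monotone with respect to subspaces. A union of $m+1$ subspaces of dimension at most $0$ has dimension at most $m$. A space of dimension at most $m$, where $m\ge1$, contains an $F_\sigma$ set of dimension at most $m-1$ whose complement has dimension at most $0$ (the union of the boundaries of a suitable $\sigma$-locally finite base). Applying the last fact $n-j+1$ times, we get an $F_\sigma$ set $F\subset T$ with $\dim F\le j-1$ and $\dim(T\setminus F)\le n-j$. By \eqref{eq:avoid}, $T_j(G)\subset T\setminus F$ for all $G$ outside a meagre set.\qed

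\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Fix distinct points $z_0,\dots,z_k\in X$. Given a continuous $\phi:T\to[-1,1]^k$, let
$$
f_t(z_0):=0,\qquad f_t(z_i):=\phi_i(t),\quad i=1,\dots,k,
$$
and let $f_t:=+\infty$ elsewhere. The function $v(t,g)=\min_i(f_t(z_i)+g(z_i))$ is continuous in $t$, and Lipschitz if $\phi$ is. Let $G\in C_b(T,\cP)$ with $\|G\|<1/(2c)$. Then $t\in T_k(G)$ if and only if
\begin{equation}\label{eq:system}
\phi_i(t)=G(t)(z_0)-G(t)(z_i),\qquad i=1,\dots,k,
\end{equation}
and the right-hand sides lie in $(-1,1)$. For constant $G$ this system is solvable as soon as $\phi$ is onto.

A non-scattered compact space maps continuously onto $[0,1]$, see~\cite{PS}, and hence, through a Peano curve, onto $[-1,1]^k$. This proves (a).

By a theorem of Keleti, M\'ath\'e and Zindulka \cite[Theorem~1.1]{KMZ}, a compact metric space of Hausdorff dimension greater than $k$ admits a Lipschitz map onto a $k$-dimensional cube. So does $[0,1]^k$, and (b) follows. If $T=[-1,1]^m$ with $m\ge k$ and $\phi$ is a coordinate projection, then $T_k(g)$ is a cube of dimension $m-k$. Thus the estimate for $\dim_HT_j(g)$ in Theorem~\ref{thm:one}(c) is attained as well.

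For (c) we use the theorem on partitions \cite[Section~3.2]{En}: a normal space with $\dim T\ge k$ contains pairs $(A_i,B_i)$, $i=1,\dots,k$, of disjoint closed sets such that any closed sets $L_i$ separating $A_i$ from $B_i$ have a common point. By Urysohn's Lemma, choose $\phi_i$ equal to $-1$ on $A_i$ and to $1$ on $B_i$. The difference of the two sides of the $i$-th equation in \eqref{eq:system} is continuous in $t$, negative on $A_i$ and positive on $B_i$. Its zero set therefore separates $A_i$ from $B_i$, and \eqref{eq:system} has a solution.

For the last assertion, give $X=\N$ the discrete metric. Then $\ell_1$ is a perturbation space: in \eqref{eq:bump} take $\delta=\eps/4$ and $b=-\eps e_x$, where $e_x$ is the unit vector at $x$. Let $\phi:T\to[0,1]$ be continuous and onto, let $(q_m)$ enumerate the rationals of $[0,1]$, and put
$$
f_t(m):=|\phi(t)-q_m|.
$$
This family is $\ell_1$-continuous, because $|f_t-f_s|\le|\phi(t)-\phi(s)|$. For $g\in\ell_1$ we have $g(m)\to0$, so $\inf(f_t+g)\le0$. If the infimum is attained at $m$, then $|\phi(t)-q_m|\le|g(m)|$. The intervals with centres $q_m$ and radii $|g(m)|$ have total length $2\|g\|$, so they do not cover $[0,1]$ when $\|g\|<1/2$. For such $g$, some $f_t+g$ has no minimum.\qed

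\medskip
Cut-offs cannot be omitted from Theorem~\ref{thm:two}(c) either. The linear functions on the Euclidean plane form a perturbation space on the unit circle $X$, with $b=-\eps\langle x,\cdot\rangle$ and $\delta=\eps^3/24$ in \eqref{eq:bump}. Let $T$ be the closed unit disc and $f_t=\langle t,\cdot\rangle$. If $\|G\|\le1$, Brouwer's theorem gives $t$ with $f_t+G(t)=0$, and then every point of $X$ is a minimum point.

\end{document}
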